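\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{\bf A Short Proof of the Stopping Criterion for Exact Multinomial Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resin's algorithm for exact multinomial tests rests on a theorem by which the acceptance region of a weakly quasi M-convex test statistic can be recognized from the points of a single ball. This note proves the theorem in full generality, directly from the definitions. One exchange step, applied to a closest pair of points, replaces the convexity theory of sublevel sets, the inductive construction of lattice paths and the crossing argument of the original proof.

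In addition, the hypothesis of the theorem is checked for the probability mass statistic and the power divergence statistics with $\lambda > -1$ by a single standard inequality.
\end{abstract}

\section{Introduction}

An exact multinomial $p$-value is a sum over a sample space whose size is of order $n^{m-1}$ for $n$ trials and $m$ categories. Several ways to avoid visiting all of this space are known, among them branch and bound \citep{BFT04} and discretization of the test statistic \citep{KN06}. \citet{Res23} grows a ball around the expected counts and stops once the candidate acceptance region no longer meets the outermost shell. Recently, \citet{Abr26} gave faster algorithms for statistics that are sums of one term per category.

The main theorem of \citet[Theorem 3]{Res23} states that his stopping criterion is correct for every weakly quasi M-convex statistic.\footnote{Statement numbers and comparisons refer to the arXiv version dated September 30, 2021.} The underlying idea, which is also used here, is that a sublevel set cannot skip a shell. To establish this, Resin invokes a result of \citet{MS03} on sublevel sets, shows that any two points of such a set are joined within it by a shortest lattice path, and follows a path until it crosses the shell.

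The point of this note is that no path is needed. If a sublevel set had points on both sides of a shell that it does not meet, one exchange step applied to the closest such pair would produce a closer pair. Choosing a closest pair is a familiar device in discrete convex analysis. For instance, \citet[Section 4.3.4]{Hir16} uses it for level sets of L-convex functions on graphs. Section \ref{Sec:2} fixes the notation, and Section \ref{Sec:3} contains the proofs, none of which relies on a cited result. Appendix \ref{App:A} compares them with the original ones.

\section{A Brief Review of Exact Multinomial Tests}\label{Sec:2}

Fix $m,n \in \N = \{1,2,\dots\}$ and a probability vector $\pi = (\pi_1,\dots,\pi_m)$. Under the null hypothesis, a subset $S$ of the \emph{sample space}
$$\Omega = \{x \in \N_0^m \mid x_1 + \ldots + x_m = n\}$$
has probability
$$f(S) = \sum_{x \in S} f(x), \quad\text{where}\quad f(x) = n! \prod_{k=1}^m \frac{\pi_k^{x_k}}{x_k!}.$$
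A \emph{test statistic} is a function $T\colon \Omega \to \R$. The \emph{$p$-value} of $x \in \Omega$ and the \emph{acceptance region} at level $\alpha \in (0,1)$ are
$$p_T(x) = 1 - f(\{z \in \Omega \mid T(z) < T(x)\}) \quad\text{and}\quad A^T(\alpha) = \{x \in \Omega \mid p_T(x) > \alpha\}.$$

For the following examples, all $\pi_k$ are taken to be positive, so that the statistics are finite. The \emph{probability mass statistic} is $T^{\mathbb P}(x) = -2\log f(x)$, up to an additive constant that plays no role here. The \emph{power divergence statistics} of \citet{CR84} with $\lambda > -1$ are
$$T^\lambda(x) = \frac{2}{\lambda(\lambda+1)} \left(\sum_{k=1}^m \frac{x_k^{\lambda+1}}{(n\pi_k)^\lambda} - n\right) \text{ for } \lambda \neq 0, \qquad T^0(x) = 2\sum_{k=1}^m x_k \log\frac{x_k}{n\pi_k},$$
with $0 \log 0 = 0$. Pearson's chi-square is $T^1$, and the log-likelihood ratio is $T^0$.

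\section{Exact Tests via Closest Pairs}\label{Sec:3}

Write $d(a,b) = \frac12 \sum_k |a_k - b_k|$ and $B_r(y) = \{x \in \Omega \mid d(x,y) \leq r\}$, and let $e_1,\dots,e_m$ be the standard unit vectors. Given $a,b \in \Omega$ and indices $i,j$ with $a_i > b_i$ and $a_j < b_j$, an \emph{exchange} produces the two points
$$a' = a - e_i + e_j \in \Omega \quad\text{and}\quad b' = b + e_i - e_j \in \Omega.$$
In each case, two coordinates move one unit towards those of the other point, so
\begin{equation}
d(a,a') = d(b,b') = 1 \quad\text{and}\quad d(a',b) = d(a,b') = d(a,b) - 1.
\label{Eq:Dist}
\end{equation}
The statistic $T$ is \emph{weakly quasi M-convex} if any two distinct points $a,b \in \Omega$ admit an exchange with $T(a') \leq T(a)$ or $T(b') \leq T(b)$.

\subsection{Recognizing an acceptance region}

The stopping criterion reads as follows.

\begin{Thm}[\citealp{Res23}, Theorem 3]
Consider a weakly quasi M-convex statistic $T$, a level $\alpha \in (0,1)$ and a ball $B_r(y)$ with $y \in \Omega$, $r \in \N$ and $f(B_r(y)) \geq 1-\alpha$. Put
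$$A = \{x \in B_r(y) \mid T(x) \leq t\},$$
where $t$ is the least real number for which $f(A) \geq 1-\alpha$. Then $A \subseteq B_{r-1}(y)$ implies $A = A^T(\alpha)$.
\label{Thm:Main}
\end{Thm}

The next proposition supplies examples and is not used in the proof of the theorem. Part a) is a form of the standard fact that separable convex functions are M-convex \citep[see][Chapter 6]{Mur03}. Part b) is due to \citet[Proposition 4]{Res23} for $T^{\mathbb P}$ and $\lambda \geq 0$. That all statistics in b) are separable convex is also noted by \citet[Table 3]{Abr26}.

\begin{Prop}
~
\begin{enumerate}[label = \alph*)]
\item Suppose that $T(x) = \kappa + \sum_k h_k(x_k)$ for a constant $\kappa$ and functions $h_k$ whose increments $\delta_k(v) = h_k(v) - h_k(v-1)$ are nondecreasing in $v \in \{1,\dots,n\}$. Then $T$ is weakly quasi M-convex.
\item This applies to $T^{\mathbb P}$ and to $T^\lambda$ for every $\lambda > -1$.
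\end{enumerate}
\label{Prop:Sep}
\end{Prop}

\begin{proof}
a) Distinct points $a,b \in \Omega$ have the same coordinate sum, so there are $i,j$ with $a_i \geq b_i + 1$ and $a_j + 1 \leq b_j$. For any such indices,
\begin{equation}
T(a') - T(a) = \delta_j(a_j+1) - \delta_i(a_i) \leq \delta_j(b_j) - \delta_i(b_i+1) = T(b) - T(b').
\label{Eq:Sep}
\end{equation}
Thus $T(a') > T(a)$ forces $T(b') < T(b)$.

b) For $T^{\mathbb P}$, the increments are $\delta_k(v) = 2\log(v/\pi_k)$. For $T^\lambda$, including $\lambda = 0$, the term depending on $v = x_k$ is continuous on $[0,\infty)$ and has second derivative $2v^{\lambda-1}/(n\pi_k)^\lambda > 0$ on $(0,\infty)$. It is therefore convex, and its increments are nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
\emph{Step 1: $A$ equals $L = \{x \in \Omega \mid T(x) \leq t\}$.}
The set $A \subseteq L$ has positive probability, so it is nonempty. If $A \neq L$, choose $a \in A$ and $b \in L \setminus A$ with $d(a,b)$ minimal. Since $a \in B_{r-1}(y)$ and $b \notin B_r(y)$, the triangle inequality gives $d(a,b) > 1$. Weak quasi M-convexity provides a point $c \in \{a',b'\}$ with $T(c) \leq t$, and by \eqref{Eq:Dist} both $d(a,c)$ and $d(c,b)$ are less than $d(a,b)$. Hence $(c,b)$ is a closer pair if $c \in A$, and $(a,c)$ is a closer pair if $c \in L \setminus A$, a contradiction.

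\emph{Step 2: $A$ equals $A^T(\alpha)$.}
By definition, $x \in A^T(\alpha)$ if and only if the set $S = \{z \in \Omega \mid T(z) < T(x)\}$ satisfies $f(S) < 1-\alpha$. If $x \notin L$, then $S \supseteq A$, so $f(S) \geq 1-\alpha$. If $x \in L$, then $S \subseteq L \subseteq B_r(y)$ by Step 1. As $\Omega$ is finite, $S = \{z \in B_r(y) \mid T(z) \leq s\}$ for some $s < T(x) \leq t$, so $f(S) < 1-\alpha$ by the choice of $t$. Thus $A^T(\alpha) = L = A$.
\end{proof}

\subsection{Obtaining a $p$-value}

Step 1 holds for any $t$ for which $A$ is nonempty and contained in $B_{r-1}(y)$. It therefore also justifies the shell-by-shell summation of \citet[Algorithm 1]{Res23} around any center that is less extreme than the observation.

\begin{Cor}
Let $T$ be weakly quasi M-convex, $x,y \in \Omega$ and $r \in \N$. If $T(y) < T(x)$, and $T(z) \geq T(x)$ for all $z \in B_r(y) \setminus B_{r-1}(y)$, then
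$$p_T(x) = 1 - f(\{z \in B_{r-1}(y) \mid T(z) < T(x)\}).$$
\end{Cor}

\begin{proof}
Let $t$ be the largest value of $T$ below $T(x)$, and define $A$ and $L$ with this $t$. Then $y \in A \subseteq B_{r-1}(y)$, so Step 1 gives $\{z \in \Omega \mid T(z) < T(x)\} = L = A \subseteq B_{r-1}(y)$.
\end{proof}

\section{Concluding Remarks}

The proof of Theorem \ref{Thm:Main} never uses the multinomial form of $f$, and it uses only one property of $T$: whenever $d(a,b) > 1$, some point $c$ satisfies
$$\max\{d(a,c), d(c,b)\} < d(a,b) \quad\text{and}\quad T(c) \leq \max\{T(a),T(b)\}.$$
The criterion is thus valid for any statistic with this property, under any null distribution on a finite metric space. The runtime bound and the chi-square approximation in \citet{Res23} are separate results and have not been revisited.

\appendix
\section{Comparison with the Original Proof}\label{App:A}

The proof of Theorem 3 in \citet{Res23} has four ingredients.
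\begin{enumerate}[label = (\roman*)]
\item Weak quasi M-convexity is defined for sets and transferred from $T$ to its sublevel sets by \citet[Theorem 3.10]{MS03}.
\item An induction shows that such a set contains a shortest lattice path between any two of its points (the forward direction of Lemma 5 there).
\item The distance to $y$ is tracked along a path, and a discrete intermediate value argument locates a point on the outermost shell.
\item The acceptance region is represented through a quantile of $T$, which is compared with $t$.
\end{enumerate}
Step 1 replaces (i)--(iii). All that remains of (i) is the inequality $T(c) \leq t$, which is read off from the definition. The distance identity \eqref{Eq:Dist} is common to both proofs, but here no path is constructed and no crossing point is sought. The saving is possible because (ii) gives more information than the theorem requires. Step 2 does the work of (iv) directly from the definition of the $p$-value.

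To verify the hypothesis, \citet[Proposition 4 and Appendix B]{Res23} searches for an exchange that does not increase the larger of $T(a)$ and $T(b)$. This takes a comparison of products for $T^{\mathbb P}$, extremal indices and telescoping sums for $\lambda > 0$, and a passage to the limit for $\lambda = 0$. The definition allows either point to be moved, and \eqref{Eq:Sep} shows that every exchange then succeeds, in all three cases at once.

\end{document}
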